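# WHEN DOES THE PIGNISTIC PROBABILITY FUNCTION OBEY BAYES' RULE?

Claude

*Autonomous unpublished manuscript*

**Summary:** We determine the credibility functions, positive on non empty propositions, for which the pignistic transformation commutes with conditioning by restriction and renormalization (Dempster's rule in the case of plausibility functions). On a finite frame, the belief functions with this property and a given pignistic probability form a simplex, generated by a variant of the birthday problem. If commutation is required on every finite betting frame and there are at least five disjoint propositions, only two elementary families of credibility functions remain. The number five cannot be lowered.

## 1. Introduction.

### 1.1. Bets and updating.

In the model of Smets (1990), an agent holds a credibility function $Cr$ at the **credal level** and bets with a probability function $P=\Gamma(Cr)$ at the **pignistic level**. His closing argument for keeping both levels is that conditioning $Cr$ and then applying $\Gamma$ usually differs from conditioning $P$. We ask what the exceptions are. *Which agents update at the credal level and nevertheless bet exactly like Bayesians, whatever proposition they learn?*

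The discrepancy itself has been much discussed. Smets and Kennes (1994) use it to separate the transferable belief model from the Bayesian one. Whether it exposes the agent to Dutch books is disputed by Smets (1993) and Snow (1998). Cobb and Shenoy (2006) avoid it by using another transformation, and Zhou and Feng (2015) address it by adding a probabilistic prior to the model. Wilson (1993) studies a second difficulty, the dependence of $P$ on the betting frame.

Some exceptions are easy to find: probability functions, symmetric functions, and quadratic functions of a probability. The last case is folklore in game theory, where $\Gamma$ is the value of Shapley (1953). We know of no earlier description of all the exceptions. For credibility functions that are positive on non empty propositions, and the conditioning rule (2) below, we obtain the following.

- On $n$ atoms, the exceptions with a given $P$ form an explicit family of dimension $n-1$ (theorem 1).
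- Draw independently from $P$ until a value is repeated, and take the set of values drawn as focal set. Under Dempster's rule, the resulting belief function bets exactly like $P$. Every belief function that does so arises in this way, after a change of the continuation rates that depends only on the number of values already drawn. This holds on finite frames, and on countable frames when focal sets are finite. One of these belief functions is the least committed (theorems 2 and 3).
- Suppose Bayes' rule must hold within each finite betting frame, no agreement being required between frames. From five atoms on, $Cr$ is either a quadratic function of a probability or constant on the non trivial propositions (theorem 4).

Two tools are borrowed from game theory, both in lemma 1: the balanced contributions identity of Myerson (1980) and the potential of Hart and Mas-Colell (1989). For the birthday problem with unequal probabilities, see Camarri and Pitman (2000).

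### 1.2. The credibility space.

Let $\Re$ be a Boolean algebra of subsets of $\Omega$. A **credibility function** is a map $Cr:\Re\to[0,1]$, monotonic for inclusion, with $Cr(\emptyset)=0$ and $Cr(\Omega)=1$. It is **regular** if $Cr(A)>0$ for all $A\neq\emptyset$, so that every conditioning is defined.

When $\Re$ is finite, we identify $\Omega$ with the set $\{1,\dots,n\}$ of its atoms, and write $i$ for $\{i\}$. Let $f$ be any real set function with $f(\emptyset)=0$, and let $v$ be its Moebius transform, so that $f(A)=\sum_{B\subseteq A}v(B)$. For $i\in A$ put

$$\varphi_i(A)=\sum_{B:\ i\in B\subseteq A}\frac{v(B)}{|B|}. \tag{1}$$

For $f=Cr$, the **pignistic probability function** $P=\Gamma(Cr)$ is given by $P(i)=\varphi_i(\Omega)$. This is the average increase of $Cr$ caused by $i$ when the atoms are added in random order (Shapley 1953). Hence $P(i)\ge Cr(i)/n$, which is positive if $Cr$ is regular.

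**Conditioning** on $A\ne\emptyset$ means replacing $Cr$ by

$$Cr_A(B)=Cr(A\cap B)/Cr(A). \tag{2}$$

This is Dempster's rule when $Cr$ is a plausibility function, the geometric rule when it is a belief function, and the product rule when it is a possibility function. The Moebius transform of $Cr_A$ is $v/Cr(A)$ on the subsets of $A$ and zero elsewhere. So $\Gamma(Cr_A)$ gives probability $\varphi_i(A)/Cr(A)$ to each $i\in A$.

Given positive weights $p_i$, we write

$$p(A)=\sum_{i\in A}p_i,\qquad \pi(B)=\prod_{i\in B}p_i,\qquad e_k(A)=\sum_{B\subseteq A,\ |B|=k}\pi(B).$$

Thus $e_0=1$, and $e_k(A)=0$ if $k<0$ or $k>|A|$. For $i\notin A$,

$$e_k(A\cup i)=e_k(A)+p_i\,e_{k-1}(A). \tag{3}$$

## 2. The commutation axiom.

Let $Cr$ be regular on a finite algebra, and let $P=\Gamma(Cr)$.

**Axiom B1: commutation.** For every non empty $A\in\Re$, $\ \Gamma(Cr_A)=P(\cdot\,|A)$.

The axiom is not linear in $Cr$, but it becomes linear once $P$ is fixed.

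**Lemma 1**: Let $p_1,\dots,p_n$ be positive weights, not necessarily adding to one. Let $f(\emptyset)=0$, and put $g(A)=f(A)/p(A)$ for $A\ne\emptyset$. The following are equivalent.

(a) $\varphi_i(A)=p_i\,g(A)$ whenever $i\in A$.

(b) $(p_i-p_j)\,g(A)=p_i\,g(A\setminus j)-p_j\,g(A\setminus i)$ whenever $i,j\in A$ are distinct.

(c) There are reals $c_0,\dots,c_{n-1}$ such that $g(A)=\sum_k c_k\,e_k(\overline A)$ for all $A\neq\emptyset$.

The coefficients in (c) are unique.

**Proof**: *(a) implies (b).* By (1), $\varphi_i(A)-\varphi_i(A\setminus j)$ is the sum of $v(B)/|B|$ over the $B\subseteq A$ that contain both $i$ and $j$. It is therefore symmetric in $i$ and $j$. Substituting (a) gives (b).

*(c) implies (a).* By linearity, take $g(A)=e_k(\overline A)$. Let $h$ be the Moebius transform of $H(A)=e_{k+1}(\Omega)-e_{k+1}(\overline A)$. By (3), for $i\in A$,

$$p_i\,g(A)=H(A)-H(A\setminus i)=\sum_{B:\ i\in B\subseteq A}h(B).$$

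Summing over $i\in A$ gives $f(A)=\sum_{B\subseteq A}|B|\,h(B)$. Hence $v(B)=|B|\,h(B)$, and the displayed relation is (a).

*(b) implies (c).* The function $e_k(\overline A)$ vanishes for $|A|>n-k$ and equals $\pi(\overline A)$ for $|A|=n-k$. Suppose $g$ satisfies (b) and vanishes for $|A|>n-k$, which is no restriction when $k=0$. For two sets $C\cup i$ and $C\cup j$ of size $n-k$, relation (b) on their union gives $p_i\,g(C\cup i)=p_j\,g(C\cup j)$. Any two sets of equal size are linked by such exchanges, so $\pi(A)g(A)$ is constant on the sets of size $n-k$. On these sets, therefore, $g(A)=c_k\,e_k(\overline A)$ for a unique $c_k$.

Subtract $c_k\,e_k(\overline A)$, which satisfies (b) by the first two parts. The remainder vanishes for $|A|\ge n-k$. Doing this for $k=0,\dots,n-1$ proves (c) and uniqueness. QED

**Theorem 1**: A regular credibility function on $n$ atoms satisfies axiom B1 iff there are a positive probability function $p$ and reals $c_1,\dots,c_{n-1}$ such that

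$$Cr(A)=p(A)\Big(1+\sum_{k=1}^{n-1}c_k\,e_k(\overline A)\Big)\qquad\forall A\in\Re. \tag{4}$$

In that case $p=\Gamma(Cr)$ and the $c_k$ are unique.

**Proof**: Axiom B1 is property (a) with $p=P$, and $Cr(\Omega)=1$ gives $c_0=1$. Conversely, (4) gives (a). Taking $A=\Omega$ in (a) shows that $p=P$, so B1 holds. QED

As $p$ is strictly monotonic, all sufficiently small $c_k$ give regular credibility functions. So for every positive $p$ the solutions form a convex set of dimension exactly $n-1$.

## 3. Birthday belief functions.

We now find the belief functions that satisfy B1 under Dempster's rule. In sections 3 and 4, $\Omega$ is finite or countably infinite ($n=\infty$), and $\Re$ contains all its subsets. The basic belief masses $m(B)$ are carried by finite non empty sets and add to one. We take $Cr=pl$, where

$$pl(A)=\sum_{B\cap A\ne\emptyset}m(B),\qquad bel(A)=1-pl(\overline A).$$

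Regularity only means that atoms of plausibility zero have been discarded.

Dempster's rule transfers $m(B)$ to $B\cap A$, and $\Gamma$ divides each mass equally among the atoms of its set (Smets 1990, §6). Hence $\Gamma(pl_A)(i)=\varphi_i(A)/pl(A)$ for $i\in A$, with

$$\varphi_i(A)=\sum_{B\ni i}\frac{m(B)}{|B\cap A|}. \tag{5}$$

For finite $A$ this agrees with (1). For infinite $A$ we take it as the definition, so that axiom B1 keeps its meaning.

Let $p$ be a probability distribution on $\Omega$ with all $p_i>0$. For $1\le k<n$ put

$$M_k=\sup\{p(\overline B):|B|=k\}.$$

On a finite frame, $1-M_k$ is the sum of the $k$ smallest probabilities. On an infinite frame, $M_k=1$.

Choose **rates** $\theta_k\in[0,1/M_k]$, with $\theta_n=0$ if $n$ is finite. Build a random set as follows.

1. Draw a first atom according to $p$.
2. When the current set $B$ has $k$ atoms, add the atom $i\notin B$ with probability $\theta_k\,p_i$, or stop with the remaining probability $1-\theta_k\,p(\overline B)$. Repeat until stopping.

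The process stops almost surely. Indeed, on an infinite frame $\theta_k\le1$, so every stopping probability is at least the probability of the first atom. The law $m$ of the final set defines a **birthday belief function** over $p$. If $\theta_k=1$ for all $k<n$, the process amounts to drawing independently from $p$ until the first repetition.

Put $a_0=1$ and $a_k=\theta_1\cdots\theta_k$. The process begins with given distinct atoms $x_1,\dots,x_k$ with probability $a_{k-1}\,p_{x_1}\cdots p_{x_k}$. Therefore

$$m(B)=k!\,\pi(B)\,\big(a_{k-1}-a_k\,p(\overline B)\big),\qquad k=|B|. \tag{6}$$

**Example.** Take $p=(1/2,1/3,1/6)$ and $\theta_1=\theta_2=1$.

| $B$ | 1 | 2 | 3 | 12 | 13 | 23 | 123 |
|---|---|---|---|---|---|---|---|
| $36\,m(B)$ | 9 | 4 | 1 | 10 | 4 | 2 | 6 |

The pignistic odds are $18:12:6$. If atom 3 is ruled out, the sets 1, 2 and 12 receive masses proportional to 13, 6 and 16. The odds of 1 against 2 become $21:14$, which is still $3:2$.

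**Theorem 2**: Let $pl$ be a regular plausibility function on a finite or countable frame, with finite focal sets. It satisfies axiom B1 with $\Gamma(pl)=p$ iff its masses are those of a birthday belief function over $p$. In that case

$$pl(A)=p(A)\sum_{k\ge0}k!\,a_k\,e_k(\overline A). \tag{7}$$

**Proof**: *Sufficiency.* The probability of a complete run of the process depends only on its final set. Given that set, all orders of collection are thus equally likely. So (5) is the probability that $i$ is collected and that no other atom of $A$ is collected before it. Summing over the sequences of distinct atoms of $\overline A$ that can precede $i$ gives

$$\varphi_i(A)=p_i\sum_{k\ge0}k!\,a_k\,e_k(\overline A).$$

The sum does not depend on $i$, and equals 1 for $A=\Omega$. This proves $\Gamma(pl)=p$, axiom B1 and (7).

*Necessity.* Let $F\subseteq\Omega$ be finite and non empty. Lemma 1 applies to the restriction of $pl$ to the subsets of $F$. It gives coefficients $c_k^F$, which we take to be zero for $k\ge|F|$, such that

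$$pl(F\setminus D)=p(F\setminus D)\sum_k c_k^F\,e_k(D)\qquad\forall D\subseteq F.$$

In particular $c_0^F=pl(F)/p(F)$. Writing $p(F\setminus D)=p(F\setminus B)-p(D\setminus B)$ for each $B\subseteq D$ of size $k$ gives

$$p(F\setminus D)\,e_k(D)=\sum_{B\subseteq D,\ |B|=k}\pi(B)\,p(F\setminus B)\;-\;(k+1)\,e_{k+1}(D).$$

Hence

$$pl(F)-pl(F\setminus D)=\sum_{\emptyset\ne B\subseteq D}\pi(B)\Big(|B|\,c^F_{|B|-1}-p(F\setminus B)\,c^F_{|B|}\Big).$$

The left side is also $\sum_{\emptyset\ne B\subseteq D}m_F(B)$, where $m_F(B)=\sum_{C\cap F=B}m(C)$. By Moebius inversion,

$$0\le m_F(B)=\pi(B)\big(k\,c^F_{k-1}-p(F\setminus B)\,c^F_k\big),\qquad k=|B|\ge1. \tag{8}$$

Downward induction from $k=|F|$ shows that all the $c_k^F$ are non negative.

If $\Omega$ is finite, take $F=\Omega$ and $a_k=c_k^F/k!$.

If $\Omega$ is infinite, let $F$ increase to $\Omega$. Then $c_0^F\to1$. For each $k$ the $c_k^F$ remain bounded, by induction on $k$ and (8) applied to a fixed $B$. Along a diagonal subsequence, every $c_k^F/k!$ therefore has a limit $a_k$. Also $m_F(B)\to m(B)$, by dominated convergence.

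In both cases (6) holds with $a_0=1$ and all $a_k\ge0$. As the masses are non negative, $a_{k-1}\ge M_k\,a_k$ for $1\le k<n$. Put $\theta_k=a_k/a_{k-1}$ if $a_{k-1}>0$. Otherwise $a_k=0$, and we put $\theta_k=0$. These rates are admissible and generate $m$. QED

Such an agent can be very far from Bayesian at the credal level. Take all rates equal to 1 and let $\varepsilon=\max_i p_i$. The final set has $k$ atoms, all in $A$, only if the first $k$ draws fall in $A$ and the next one repeats one of them. Hence

$$bel(A)\le\sum_{k\ge1}k\,\varepsilon\,p(A)^k=\frac{\varepsilon\,p(A)}{(1-p(A))^2}\qquad(A\neq\Omega).$$

If $p(A)=1/2$, then $bel(A)\le2\varepsilon$ and $pl(A)\ge1-2\varepsilon$. For small $\varepsilon$ this is almost total ignorance about $A$, and no conditional bet on this frame reveals it.

## 4. The least committed solution.

Let $pl^*$ be the plausibility function obtained from the maximal rates $\theta_k=1/M_k$. Let $pl^r$ be obtained from the same process, interrupted as soon as it has collected $r$ atoms. Thus $pl^1=p$ and $pl^n=pl^*$, with no interruption when $r=n=\infty$.

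**Theorem 3**: Fix a positive $p$. The plausibility functions of theorem 2 are exactly the mixtures of the $pl^r$, $1\le r\le n$. All satisfy $p\le pl\le pl^*$, so $pl^*$ is the unique least committed one. On a finite frame they form a simplex with vertices $pl^1\le\dots\le pl^n$. On an infinite frame, $pl^*$ is given by independent drawing until the first repetition.

**Proof**: Put $t_k=a_k\,M_1\cdots M_k$. Admissible rates correspond exactly to the sequences $1=t_0\ge t_1\ge\dots\ge0$, indexed by $k<n$. These are the sequences $t_k=\mathrm{Prob}(T>k)$ for a random variable $T$ with values $1\le r\le n$. The constant $T=r$ gives $pl^r$. By (7), $pl$ is linear and non decreasing in the $t_k$, which gives the mixtures and the inequalities. For finite $n$ the $t_k$ are determined by $pl$ (theorem 1), so the $pl^r$ are affinely independent. QED

Dubois, Prade and Smets (2008) look for the least informative belief function with a given pignistic probability, and obtain a possibility function. Once the conditional bets are also prescribed by Bayes' rule, possibility functions are essentially excluded.

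**Corollary 1**: On a finite frame with $n\ge3$, the only regular possibility function satisfying axiom B1 is the vacuous one.

**Proof**: A possibility function is a plausibility function with nested focal sets, so it has at most one focal set of each size. Let $r$ be the largest integer with $a_{r-1}>0$. By (6), all sets of size $r$ are focal. Hence $r=n$ and $a_1,\dots,a_{n-1}>0$.

By (6) again, a set $B$ is then focal unless $p(B)$ is minimal among the sets of its size. So at least $n-1$ atoms have the minimal probability. If the remaining atom had a larger one, the $n-1\ge2$ pairs containing it would all be focal. Hence $p$ is uniform and $m(B)$ depends only on $|B|$. This leaves $\Omega$ as the only focal set. QED

## 5. Varying the betting frame.

The agent may also be offered bets on a coarser algebra, and $\Gamma$ is then computed with the atoms of that algebra. Let $Cr$ again be any regular credibility function. The algebra $\Re$ may now be finite or infinite.

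**Axiom B2: commutation on every betting frame.** The restriction of $Cr$ to each finite subalgebra of $\Re$ satisfies axiom B1.

The axiom allows a proposition to receive different probabilities in different subalgebras. It only asks for Bayesian behaviour once a betting frame has been chosen.

**Theorem 4**: Suppose $\Re$ contains five pairwise disjoint non empty propositions. A regular credibility function satisfies axiom B2 iff it has one of the following forms.

**(Q)** $Cr(A)=p(A)+c\,p(A)\,(1-p(A))$, for a finitely additive probability function $p$ and a real $c$.

**(H)** $Cr(A)=h$ for all $A\neq\emptyset,\Omega$, where $0<h\le1$.

Form (H) is a Hurwicz mixture of the vacuous belief and plausibility functions. The proof rests on two lemmas. The first shows that, when $P$ is not uniform, one well chosen coarsening already forces (Q).

**Lemma 2**: Let $Cr$ be regular on $n\ge5$ atoms and satisfy B1, with $\Gamma(Cr)=p$. Suppose B1 also holds on the subalgebra in which atoms 1 and 2 are merged. If the $p_i$ are not all equal on $R=\{3,\dots,n\}$, then $Cr$ has form (Q).

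**Proof**: Let $g=Cr/p$, with coefficients $c_k$ as in theorem 1 and $c_0=1$. Conditioning on $R$ gives the same result in both algebras. So the pignistic probability of the subalgebra can be scaled to give weight $p_i$ to each $i\in R$, and some weight $w>0$ to the merged atom. Put $s=p_1+p_2$. For all $B\subseteq R$, including $\emptyset$, define

$$F(B)=\frac{Cr(\{1,2\}\cup B)}{s+p(B)},\qquad G(B)=\frac{Cr(\{1,2\}\cup B)}{w+p(B)}.$$

By lemma 1(c), $F(B)=\sum_k c_k\,e_k(R\setminus B)$, and $G$ has the same form with other coefficients. Lemma 1(b), applied in the subalgebra to the merged atom and any $j\in B$, gives

$$g(B)=G(B)-w\,\frac{G(B)-G(B\setminus j)}{p_j}. \tag{9}$$

*Step 1: $D=F-G$ is constant on the non empty subsets of $R$.* Call a function $X$ on the subsets of $R$ *balanced* if, for every $B$, the quotient $(X(B)-X(B\setminus i))/p_i$ is the same for all $i\in B$. By (3), $F$ and $G$ are balanced. Hence so are $D$ and the function $p(B)D(B)=wG(B)-sF(B)$. But

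$$\frac{p(B)D(B)-p(B\setminus i)D(B\setminus i)}{p_i}=p(B)\,\frac{D(B)-D(B\setminus i)}{p_i}+D(B\setminus i).$$

So $D(B\setminus i)$ does not depend on $i\in B$. It follows that $D(B)$ depends only on $|B|$, say $D(B)=\delta_{|B|}$.

For $2\le k\le|R|$, choose a set of size $k$ containing two atoms of different weights. As $D$ is balanced, $\delta_k=\delta_{k-1}$. Call the common value $\delta$.

*Step 2: $w=s$.* Suppose not, and put $\kappa=\delta/(w-s)$. From $(s+p(B))F(B)=(w+p(B))G(B)$ and step 1,

$$F(B)=\kappa\,(w+p(B)),\qquad G(B)=\kappa\,(s+p(B))\qquad(B\ne\emptyset).$$

By regularity $\kappa\ne0$. As $p(R)=1-s$, relation (9) gives $g(R)=\kappa(1-w)$.

Since $|R|\ge3$, the formula for $F$ applies to all $B=R\setminus C$ with $|C|\le2$. Comparing it with $\sum_k c_k\,e_k(C)$ for $|C|=0,1,2$ gives

$$c_0=\kappa(w+1-s),\qquad c_1=-\kappa,\qquad c_2=0.$$

Hence $g(R)=c_0+c_1s+c_2p_1p_2=\kappa(w+1-2s)$. The two values of $g(R)$ agree only if $w=s$, a contradiction.

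*Step 3: the higher coefficients vanish.* We now have $G=F$. Let $B\subseteq R$ be non empty and $C=R\setminus B$. By (9) and (3),

$$g(B)=\sum_k c_k\big(e_k(C)+s\,e_{k-1}(C)\big).$$

On the other hand $\overline B=C\cup\{1,2\}$, so (4) gives

$$g(B)=\sum_k c_k\big(e_k(C)+s\,e_{k-1}(C)+p_1p_2\,e_{k-2}(C)\big).$$

Therefore $\sum_{k\ge2}c_k\,e_{k-2}(C)=0$ for every proper subset $C$ of $R$. Taking $|C|=0,1,\dots,n-3$ in turn gives $c_2=\dots=c_{n-1}=0$. Then (4) is form (Q). QED

**Lemma 3**: Let $Cr$ be regular on $n\ge5$ atoms and satisfy B2. If $\Gamma(Cr)$ is uniform, then $Cr$ has form (Q) or (H).

**Proof**: By (4), $Cr(A)$ depends only on $|A|$. Write it $f_{|A|}$. Merge two atoms, and scale the new pignistic probability so that the merged atom has weight $w>0$ and each other atom has weight 1. As in (9), lemma 1(b) gives

$$\frac{f_k}{k}=(1-w)\,\frac{f_{k+2}}{w+k}+w\,\frac{f_{k+1}}{w+k-1},\qquad 1\le k\le n-2. \tag{10}$$

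If $w=1$, this says $f_1=\dots=f_{n-1}$, which is (H). If $w=2$, it says that $f_k/k$ is affine in $k$, which is (Q). Suppose from now on that $w\neq1,2$.

Consider a subalgebra having three atoms of sizes $a,b,b$, where $a+2b\le n$. By symmetry their weights can be written $\lambda,1,1$. Lemma 1(b), on the union of the first two and on the union of all three, gives

$$\frac{\lambda-1}{\lambda+1}\,f_{a+b}=f_a-f_b,\qquad \frac{\lambda-1}{\lambda+2}\,f_{a+2b}=\frac{\lambda}{\lambda+1}\,f_{a+b}-\frac{f_{2b}}2 .$$

Put $d=f_a-f_b$. The first relation implies

$$\frac{\lambda}{\lambda+1}f_{a+b}=\frac{f_{a+b}+d}{2},\qquad \frac{\lambda-1}{\lambda+2}=\frac{2d}{3f_{a+b}-d}.$$

So the second becomes

$$4d\,f_{a+2b}=(3f_{a+b}-d)\,(f_{a+b}+d-f_{2b}). \tag{11}$$

Both (10) and (11) are homogeneous in $f$. We may thus rescale $f$ so that $f_3=3(w+1)$, and write $f_4=(w+2)x$. For $k=1,2,3$, relation (10) gives

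$$f_2-f_1=3(w-1),\qquad f_2=6w-2(w-1)x,\qquad (w-1)f_5=(w+3)(wx-w-1).$$

With $(a,b)=(1,2)$, relation (11) becomes

$$2(w+3)(wx-w-1)=(2w+1)\big((w+2)x-6\big).$$

This simplifies to $(w-2)(x-2w)=0$. Hence $x=2w$, and

$$f_2=10w-4w^2,\quad f_3-f_1=4w(w-1),\quad f_4=2w(w+2),\quad f_5=(w+3)(2w+1).$$

With $(a,b)=(3,1)$, relation (11) now reads

$$16\,w(w-1)(w+3)(2w+1)=20\,w^2(w-1)(w+8).$$

After division by $4w(w-1)$, this is $3(w-2)^2=0$, a contradiction. QED

**Proof of theorem 4**: Both forms pass to subalgebras. On a finite algebra, (Q) is a case of (4), with $p$ positive by regularity. Under (H), every $\Gamma(Cr_A)$ is uniform on the atoms of $A$, by symmetry. So both forms satisfy B2.

Conversely, assume B2 and let $\Re$ be finite. If $\Gamma(Cr)$ is uniform, apply lemma 3. Otherwise choose two atoms of different probabilities, merge two other atoms, and apply lemma 2.

Let $\Re$ be infinite. On each finite subalgebra with at least five atoms, $Cr$ has form (Q) or (H). It cannot have both. Indeed $p$ would then be uniform, and $f_k$ would be a polynomial in $k$ of degree at most two with $f_0=0$ and $f_1=f_2=f_3>0$.

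The parameters are also unique on such a subalgebra: $h$ is a value of $Cr$, $p$ is the pignistic probability, and $c$ is then determined. Any two of these subalgebras lie in a third, so they share the same form and compatible parameters. As they cover $\Re$, that form holds on $\Re$. QED

**Four atoms are not enough.** On $\Omega=\{1,2,3,4\}$, give mass $3/35$ to each pair, $1/35$ to each triple and $13/35$ to $\Omega$, and let $Cr=pl$. Axiom B1 holds on the full algebra by symmetry, and trivially on subalgebras with at most two atoms.

Up to symmetry, the only other subalgebra has atoms $X=\{1,2\}$, $Y=\{3\}$ and $Z=\{4\}$. Its masses are as follows.

| $B$ | $X$ | $X\cup Y$ | $X\cup Z$ | $Y\cup Z$ | $\Omega$ |
|---|---|---|---|---|---|
| $35\,m(B)$ | 3 | 7 | 7 | 3 | 15 |

The pignistic odds are $15:10:10$. They become $21:14$ given $X\cup Y$ or $X\cup Z$, and $1:1$ given $Y\cup Z$. So B2 holds. But $X$ has probability $3/7$ in this subalgebra, whereas (Q) would give $1/2$ and (H) would give $1/3$.

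Finally, one may ask that the agent imitate the same Bayesian on all betting frames. Although $Cr$ is only assumed monotonic and regular, this forces it to be a belief or plausibility function of a very simple kind.

**Corollary 2**: Let $Cr$ be regular, and let $\Re$ contain five pairwise disjoint non empty propositions. The conditional pignistic probabilities on all finite subalgebras are those of a single probability function iff $Cr$ has form (Q). In that case, on each finite subalgebra, $Cr$ is a plausibility function (if $c\ge0$) or a belief function (if $c\le0$) whose focal sets have at most two atoms.

**Proof**: Form (Q) has the stated property by theorem 1. Conversely, the property implies B2. Form (H) is excluded, since some proposition is an atom both of a two-atom and of a three-atom subalgebra, and would get probabilities $1/2$ and $1/3$.

Under (Q), the inequalities $Cr(i)\ge0$ and $Cr(\Omega\setminus i)\le1$ give $|c|(1-p_i)\le1$ for every atom $i$ of a finite subalgebra. So the rates $\theta_1=|c|$ and $\theta_k=0$ for $k\ge2$ are admissible. By (7), they give $pl=p+|c|\,p(1-p)$ and $bel=p-|c|\,p(1-p)$. QED

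## 6. Conclusions.

Smets defended the credal level on the ground that it changes the agent's decisions after conditioning. For regular credibility functions and the rule (2), we have found exactly when it does not.

On a fixed frame with $n$ atoms, every positive probability function is imitated by a simplex of belief functions of dimension $n-1$. These are the birthday belief functions. When all atoms have small probability, some of them express almost total ignorance. Observing Bayes' rule in an agent's bets on one frame therefore says little about the additivity of the agent's beliefs.

Changing the betting frame is a much stronger test. From five atoms on, only the quadratic and Hurwicz forms obey Bayes' rule in every frame, and only the quadratic form does so with one probability function. Its simplest non additive instance, $bel=p^2$, takes the values of two independent draws as focal set. No conditioning event and no finite betting frame distinguishes the bets of this agent from those of a Bayesian.
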